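\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\nd}[1]{\langle #1\rangle}

\begin{document}

\noindent{\LARGE\bf Diophantine Rates for Semiparametric Penalized Splines with a Tuned Number of Knots}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\it
Yoshida and Naito corrected a parametric fit by a penalized spline on equally spaced knots, and suggested that this is better than a kernel correction. We prove a strong form of this claim. If the residual function is piecewise $C^2$ and not affine, the optimally tuned spline of degree zero or one with a second difference penalty has a risk of smaller order than the local linear estimator with any global bandwidth tending to zero. At a jump or a corner the reason is arithmetic: some numbers of knots place a knot very near every break point. For a piecewise smooth function whose first discontinuous derivative has the order of the spline degree, we find the exact exponent of the optimal risk at every position of the break points. It is an explicit function of their Diophantine exponent. For linear splines, curved pieces and almost every position of $J$ corners, the risk is $n^{-4/5+o(1)}$ if $J\le2$ and $n^{-(3J+2)/(4J+2)+o(1)}$ if $J\ge3$, against $n^{-3/4}$ for kernels. For three or more uniformly random corners and constant error variance, the normalized risk of the additive correction converges in law to a minimum over a random lattice. For the additive correction with independent homoscedastic sub-Gaussian errors, generalized cross-validation attains these rates.}
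\end{abstract}

{\small{\bf Keywords} Asymptotic theory; $B$-spline; Diophantine approximation; Generalized cross-validation; Penalized spline; Semiparametric regression}

\section{Introduction}

Kernel smoothers and penalized splines are among the most widely used tools of nonparametric regression. Either can be combined with a parametric model, by fitting the model first and then smoothing its residuals. The kernel version was developed by Hjort and Glad (1995), Glad (1998), Fan et al.\ (2009) and Lee et al.\ (2020). Yoshida and Naito (2012) used instead the penalized spline of Eilers and Marx (1996). Following them, we write SPSE for the semiparametric penalized spline estimator and SLLE for its local linear counterpart.

Their proposal raises the question whether the spline is really the better second step. They compared the two bias constants when the knot spacing equals the bandwidth (their Remark 4), but found that the spline then has the larger variance (their Remark 7). Still, the SPSE usually won in their simulations, in which both the number of knots and the smoothing parameter were chosen by generalized cross-validation (GCV).

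The existing theory treats the two methods as close relatives. Penalized splines have the usual rates on smoothness classes (Claeskens et al.\ (2009), Xiao (2019), Huang and Su (2021)) and have equivalent kernels (Li and Ruppert (2008), Wang et al.\ (2011), Schwarz and Krivobokova (2016)). The number of knots is commonly regarded as unimportant once it is large enough (Ruppert (2002)), and Bay and Yearick (2026) replace the search for it by a power law. For a function with a corner, this theory gives no rate better than $n^{-3/4}$. That is the familiar kernel rate; see van Eeden (1985) and Cline and Hart (1991) for densities.

We show that the two methods separate once the number of knots is tuned. A linear spline can follow a corner that lies near a knot. With knots $k/K$, this happens at the corners $\xi_1,\dots,\xi_J$ when all the numbers $K\xi_j$ are near integers. A search over $K$ therefore solves a problem of simultaneous Diophantine approximation. For each fixed piecewise smooth function, and a spline degree equal to the order of its first discontinuous derivative, the search improves the order of the risk. We determine the resulting exponent exactly. Together with the case of no breaks, this proves that the SPSE of degree zero or one is infinitely more efficient than the SLLE whenever the residual function is piecewise $C^2$ and not affine.

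The closest earlier result known to us is that of Johnstone and Raimondo (2004), where the rate of a deconvolution problem depends on the Diophantine type of the known blurring width. Here the arithmetic belongs to the unknown function. Methods built for spatial adaptation, such as that of Mammen and van de Geer (1997), attain $n^{-4/5}$ for any fixed number of corners. Our results concern the ordinary estimator, which has equally spaced knots and a global quadratic penalty.

Section 2 defines the estimators. Section 3 gives the exact rates and the comparison with kernels. Section 4 treats the selection of the knots and of the parametric model. Examples appear in Section 5 and limitations in Section 6. The Appendix contains all proofs.

\section{Semiparametric penalized spline estimator}

We observe
$$
y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
and work conditionally on the points $x_i\in(0,1)$. Their empirical measure is $P_n$, with inner product $(\cdot,\cdot)_n$ and norm $\|\cdot\|_n$. Let $g$ be the parametric part. It is a fixed function, to be thought of as the limit of the fitted model; estimation of $g$ is included in Theorem \ref{gcv}. The residual function is
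$$
r=(f-g)/g^{\gamma},
$$
with $\gamma=0$ for the additive and $\gamma=1$ for the multiplicative correction. The choice $\gamma=0$, $g=0$ gives the fully nonparametric estimator.

Fix a degree $p\ge0$ and a penalty order $m\ge1$. Let $\mathcal S_K$ be the space spanned on $[0,1)$ by the $K+p$ $B$-splines $B_k$ of degree $p$ with simple knots at the multiples of $1/K$. Put $Z=(B_k(x_i))_{ik}$, and let $b'Q_mb$ be the sum of squared $m$th differences of the coefficient vector $b$. At the design points, the SPSE is
$$
\hat f=g+g^\gamma\,S\{(y-g)/g^\gamma\},\qquad S=S_{K,\lambda}=Z(Z'Z+\lambda Q_m)^{-1}Z'.
$$
Its risk and its optimal risk are
$$
R_n(K,\lambda)=E\|\hat f-f\|_n^2,\qquad R_n^*=\inf_{K,\lambda}R_n(K,\lambda).
$$
Throughout, $1\le K\le n/(\log n)^3$ and $0\le\lambda\le\infty$, with $\lambda=\infty$ understood as a limit.

The competitor replaces $S$ by the local polynomial smoother of degree $\ell$ with bandwidth $h$. Its kernel $W$ is continuous and symmetric, with $W(0)>0$ and $0\le W(t)\le Ce^{-|t|}$. This covers the Gaussian and Epanechnikov kernels. We write $R_n^{[\ell]}(h)$ for its risk, taken to be infinite if the fit is undefined at a design point. The SLLE is the case $\ell=1$.

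\section{Asymptotic Result}

Put $\delta_n=(\log n)^2/n$. The following conditions are in force in all statements.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item For a continuous positive density $q$ on $[0,1]$, $P_n(I)/\int_Iq\to1$ uniformly over intervals $I\subset[0,1]$ of length at least $\delta_n$.
\item The errors are uncorrelated with mean zero, and their variances lie between two positive constants.
\item The functions $f$ and $g$ are bounded, and $\inf g>0$ if $\gamma=1$.
\end{enumerate}
Assumption 1 holds for equally spaced points. By Bernstein's inequality and a union bound, it also holds almost surely for an independent sample from $q$.

Let $t_+^0=I(t\ge0)$. We say that $r$ has \emph{breaks of order $p$} if
\begin{equation}\label{rep}
r(x)=\pi_0(x)+\int\frac{(x-t)_+^p}{p!}\,d\mu(t),
\end{equation}
where $\pi_0$ is a polynomial of degree at most $p$ and $\mu$ is a finite signed measure on $(0,1)$ with at least one atom. Thus $r^{(p)}$ has bounded variation and at least one jump. We call $r$ \emph{piecewise smooth with breaks of order $p$} if moreover $\mu$ consists of atoms $a_1,\dots,a_J\ne0$ at distinct points $\xi_1,\dots,\xi_J$, together with a bounded piecewise continuous density $v$. In that case let $\chi=0$ if $v=0$ almost everywhere, and $\chi=1$ otherwise.

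Write $\nd t$ for the distance from $t$ to the nearest integer. Let $\theta=1$ if $p=0$ and $\theta=2$ if $p\ge1$, and define
$$
d(K)=\max_{j\le J}\nd{K\xi_j},\qquad
A(K)=\frac{d(K)^\theta}{K^{2p+1}}+\frac{\chi}{K^{2p+2}},\qquad
e_n=n^{-(2p+1)/(2p+2)}.
$$
We call $e_n$ the kernel rate. The first result reduces the optimal risk to an arithmetic minimum.

\begin{proposition}\label{red}
Let $r$ be piecewise smooth with breaks of order $p$. There are $c,C>0$ such that, for large $n$ and all $K$ and $\lambda$,
\begin{align*}
R_n(K,0)&\le C\{K/n+A(K)+\delta_n\},\\
R_n(K,\lambda)+\delta_n&\ge c\min\{K/n+A(K),\,e_n\}.
\end{align*}
Consequently $R_n^*+\delta_n\asymp\rho_n+\delta_n$, where $\rho_n=\min_{K\ge1}\{K/n+A(K)\}$.
\end{proposition}

The Diophantine exponent of $\xi=(\xi_1,\dots,\xi_J)'$ is
$$
\omega=\sup\{w\ge0:\ 0<\nd{z'\xi}\le|z|^{-w}\ \text{for infinitely many }z\in\mathbb Z^J\}.
$$
Exact rational relations are ignored in this definition, so $\omega=0$ when all $\xi_j$ are rational. Put
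$$
\alpha(w)=\begin{cases}2p+1+\theta/w,&\chi=0,\\ 2p+1+\min(1,\theta/w),&\chi=1,\end{cases}
$$
where the values $0$ and $\infty$ are interpreted by continuity, here and below.

\begin{theorem}\label{rate}
Let $r$ be piecewise smooth with breaks of order $p$.
\begin{enumerate}
\item[(a)] For every position of the break points,
$$
\limsup_{n\to\infty}\frac{\log R_n^*}{\log n}=-\frac{\alpha(\omega)}{\alpha(\omega)+1}.
$$
\item[(b)] For almost every $\xi$, we have $\omega=J$ and the upper limit is a limit.
\item[(c)] If $\chi=1$ and $\omega<\theta$, then $R_n^*\asymp n^{-(2p+2)/(2p+3)}$.
\end{enumerate}
\end{theorem}

The rate in (c) is the minimax rate for functions with $p+1$ bounded derivatives and no breaks at all.

We next draw the break points at random. This allows a comparison with all linear estimators, and it identifies the constant in the risk. For $p\ge1$ let
$$
c_p=\inf_s\int_{\mathbb R}\Bigl\{\frac{t_+^{p-1}}{(p-1)!}-s(t)\Bigr\}^2dt,
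$$
the infimum being over splines of degree $p$ with simple knots at the integers.

\begin{theorem}\label{random}
Fix $\pi_0$, $v$ and $a_1,\dots,a_J$ as above. Let $\xi$ be uniform on $(0,1)^J$ and put $\alpha=\alpha(J)$.
\begin{enumerate}
\item[(a)] $E_\xi R_n^*=O(n^{-\alpha/(\alpha+1)})$. In contrast, for large $n$ every affine estimator whose coefficients do not depend on $\xi$ has average risk at least $ce_n$.
\item[(b)] Let $p\ge1$, $J\ge3$, $\gamma=0$, and let the errors have common variance $\sigma^2$. Then
$$
n^{\alpha/(\alpha+1)}R_n^*\ \xrightarrow{D}\
\min_{(t,u)\in\Lambda,\ t>0}\Bigl\{\sigma^2t+\frac{c_p}{t^{2p+1}}\sum_{j=1}^Jq(\xi_j)a_j^2u_j^2\Bigr\},
$$
where $\Lambda$ is independent of $\xi$ and has the $SL(J+1,\mathbb R)$-invariant distribution on lattices of covolume one in $\mathbb R^{J+1}$.
\end{enumerate}
\end{theorem}

The advantage over kernels requires no arithmetic condition, and there may be infinitely many breaks.

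\begin{theorem}\label{kernel}
Let $r$ have breaks of order $p$. Then $R_n^*=o(e_n)$. On the other hand, for every $\ell\ge p$ and every sequence $h_n\to0$,
$$
\liminf_{n\to\infty}R_n^{[\ell]}(h_n)/e_n>0.
$$
\end{theorem}

In the next statement, a piecewise $C^2$ function is right continuous and has finitely many pieces, each of which is $C^2$ up to its end points.

\begin{corollary}\label{slle}
Let $r$ be piecewise $C^2$ and not affine. Take $m=2$, with $p=0$ if $r$ has a jump and $p=1$ otherwise. Then $R_n^*/R_n^{[1]}(h_n)\to0$ for every sequence $h_n\to0$.
\end{corollary}

\noindent{\bf Remark 1}\quad The bandwidths may depend on $f$. For continuous $r$, Corollary \ref{slle} compares the estimators that Yoshida and Naito call SPSE1 and SLLE.

\medskip
\noindent{\bf Remark 2}\quad The Bernoulli polynomial in their Remark 4 does not by itself give an advantage. For smooth $r$ and a uniform design, the linear regression spline has squared bias constant $1/720$ and variance constant $1$ (Agarwal and Studden (1980)). The Epanechnikov constants are $1/100$ and $3/5$. After optimal tuning the ratio of the risks is $\{(100/720)(5/3)^4\}^{1/5}\approx1.014$, in favor of the kernel. In Corollary \ref{slle}, the gain comes from the choice of $K$ when $r$ has a jump or a corner, and from the penalty otherwise. The latter effect is known for smoothing splines (Rice and Rosenblatt (1983)).

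\section{Selection of the knots and the parametric model}

The good values of $K$ depend on the unknown break points, but these need not be estimated. Let $\hat g$ be the fitted parametric model. Choose $p$ from a fixed finite set, together with $K$ and $\lambda$, to minimize
$$
{\rm GCV}(S)=\frac{\|(I-S)(y-\hat g)\|_n^2}{(1-n^{-1}\tr S)^2}.
$$
With $\hat S$ the chosen smoother, put $\hat f_{\rm GCV}=\hat g+\hat S(y-\hat g)$. The following result adapts the argument of Li (1986, 1987).

\begin{theorem}\label{gcv}
Let $\gamma=0$ and $\|\hat g-g\|_n=O_P(n^{-1/2})$. Let the errors be independent with common variance, and let $\sup_iE\exp(c\varepsilon_i^2)<\infty$ for some $c>0$. Then
$$
\|\hat f_{\rm GCV}-f\|_n^2=\{1+o_P(1)\}\min_pR_n^*+o_P(\delta_n).
$$
\end{theorem}

The search over $K$ has to be fine. A rule of thumb or a geometric grid loses the improved exponent.

\begin{corollary}\label{thin}
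Let $r$ be piecewise smooth with breaks of order $p$. Fix a sequence $K_n$, and a set $\mathcal K$ of integers with $\#(\mathcal K\cap[1,N])=N^{o(1)}$. For almost every $\xi$,
$$
\limsup_{n\to\infty}\ \inf_\lambda R_n(K_n,\lambda)/e_n>0,\qquad
\inf_{K\in\mathcal K,\,\lambda}R_n(K,\lambda)\ge e_n\,n^{-o(1)}.
$$
\end{corollary}

We turn to the parametric model. A smooth $g$ leaves the break points unchanged, so it can affect the exponent only through $\chi$. With enough breaks it does not even affect the constant.

\begin{corollary}\label{guide}
Let $\gamma=0$, and let $f$ be piecewise smooth with $J>\theta$ breaks of order $p$. For almost every $\xi$ and every $g\in C^{p+1}[0,1]$, the ratio of the optimal risks with and without $g$ tends to one.
\end{corollary}

\section{Examples}

The examples below are consequences of the theorems, not simulations. Table 1 lists the typical exponents. In the examples we take $p=1$, $\gamma=0$ and $\chi=1$.

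\begin{table}[ht]
\centering
\caption{The exponent $\beta$ in $R_n^*=n^{-\beta+o(1)}$, for $\chi=1$ and almost every $\xi$.}
\begin{tabular}{l|cccc|c}
\hline
breaks&$J=1$&$J=2$&$J=3$&$J=4$&kernel rate\\
\hline
jumps ($p=0$)&2/3&3/5&4/7&5/9&1/2\\
corners ($p=1$)&4/5&4/5&11/14&7/9&3/4\\
jumps of $r'''$ ($p=3$)&8/9&8/9&23/26&15/17&7/8\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Example 1}\quad For one irrational corner, $\omega+1$ is its irrationality exponent. The exponent in Theorem \ref{rate}(a) is therefore $-4/5$ exactly when the irrationality exponent is at most $3$. For $\xi=(\sqrt5-1)/2$, the Fibonacci numbers are good values of $K$. Here $d(13)\approx0.034$ while $d(12)\approx0.416$, so neighboring values of $K$ can behave very differently.

\medskip
\noindent{\bf Example 2}\quad Let $\xi_j=2^{j/4}-1$ for $j=1,2,3$. A nonzero algebraic integer has norm at least one in absolute value, so $\nd{z'\xi}\ge c|z|^{-3}$ for $z\ne0$. With Dirichlet's theorem this gives $\omega=3$, and the exponent is $-11/14$.

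\medskip
\noindent{\bf Example 3}\quad For one corner at $\sum_{k\ge1}10^{-k!}$ we have $\omega=\infty$. The optimal risk is $o(n^{-3/4})$, but it is not $O(n^{-3/4-\epsilon})$ for any $\epsilon>0$.

\medskip
\noindent{\bf Example 4}\quad Let $f$ have two corners. Let $g$ have one corner at a third place, with $g''=f''/2$ elsewhere. The criterion $L_a=|f''|-|(f-g)''|$ of Yoshida and Naito is positive wherever $f''\ne0$, apart from the corners. Yet for almost every position of the three corners, using $g$ worsens the rate from $n^{-4/5+o(1)}$ to $n^{-11/14+o(1)}$.

\section{Discussion}

The number of equally spaced knots controls both the resolution of a spline and the position of its knots relative to the breaks. Its second role has no counterpart for a bandwidth, and it changes the rate of convergence.

The results have three limitations. First, the gain at a break requires the degree to match its order, since a simple knot can absorb only a jump of the $p$th derivative. We claim nothing for cubic splines at a corner, or for cusps of fractional order. Second, the gain holds for each fixed function and on average over the break points, but Example 3 shows that no improved exponent holds at all positions. Third, the results are asymptotic, and we have not studied the size of the gain in small samples. Extensions to additive and generalized linear models remain open.

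\section*{Appendix}

Below, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $K$ or $\lambda$. A cell is an interval $[k/K,(k+1)/K)$.

Assumption 1 gives $P_n(I)\le C(|I|+\delta_n)$ for every interval $I$. By Markov's inequality for polynomials, a polynomial $P$ of degree at most $p+1$ satisfies $|P|\ge\frac12\sup_I|P|$ on a subinterval of length $c|I|$. Hence, for some $C_0$,
\begin{equation}\label{poly}
\int_IP^2\,dP_n\asymp|I|\sup_IP^2\asymp\int_IP^2\,dx\qquad\text{if }|I|\ge C_0\delta_n.
\end{equation}
Since $K\delta_n\le1/\log n$, this applies to cells and half cells. After rescaling, the nonzero $B$-splines form the same polynomial basis on every cell. Summing over cells gives
\begin{equation}\label{gram}
|Zb|^2\asymp(n/K)|b|^2 .
\end{equation}
Thus $Z$ has full rank. For fixed $K$, the matrices $S_{K,\lambda}$ have common orthonormal eigenvectors, and their eigenvalues lie in $[0,1]$ and are nonincreasing in $\lambda$. In particular $\|(I-S)r\|_n$ is nondecreasing in $\lambda$. By Assumptions 2 and 3,
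\begin{equation}\label{bv}
R_n(K,\lambda)\asymp\|(I-S)r\|_n^2+n^{-1}\tr S^2 .
\end{equation}
The first term is at least $D_n(K)=\min_{s\in\mathcal S_K}\|r-s\|_n^2$, with equality when $\lambda=0$. Also $\tr S^2\ge1$, because $S$ reproduces constants.

We use the following quantitative form of Kronecker's theorem, due to Khintchine, with the constant of H{\aa}stad (1988). If $\Lambda$ is a lattice of full rank in $\mathbb R^l$ and $x\notin\Lambda$, then the dual lattice contains $\zeta\ne0$ with
$$
\nd{\zeta'x}\ge|\zeta|\,{\rm dist}(x,\Lambda)/(6l^2+1).
$$

\begin{lemma}\label{kron}
Let $N$ be a positive integer and $\eta>0$. Either some integer $K\in[N,3N]$ has $d(K)\le\eta$, or some $z\in\mathbb Z^J$ has $|z|\le C/\eta$ and $0<\nd{z'\xi}\le C/N$. Here $C$ depends only on $J$.
\end{lemma}

\begin{proof}
If there is no such $K$, the point $x=(2,0,\dots,0)$ is at distance at least one from the lattice $\{(K/N,(K\xi-k)/\eta):K\in\mathbb Z,\ k\in\mathbb Z^J\}$. The dual vectors are $\zeta=(N(z_0-z'\xi),\eta z)$ with $z_0\in\mathbb Z$ and $z\in\mathbb Z^J$. One of them satisfies
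$$
\tfrac12\ge\nd{2N(z_0-z'\xi)}\ge c|\zeta|>0 .
$$
So $z'\xi$ is not an integer, and $|\zeta|\le C$.
\end{proof}

\begin{lemma}\label{upper}
Let $r$ satisfy (\ref{rep}). Let $\xi_1,\dots,\xi_J$ be some atoms of $\mu$, let $\nu$ be the rest of $\mu$, and let $\|\mu\|$ be the total variation. With $C$ depending only on $p$ and $q$,
$$
D_n(K)\le C\|\mu\|^2\Bigl\{\frac{d(K)^\theta}{K^{2p+1}}+\delta_n\Bigr\}
+\frac{C\|\mu\|}{K^{2p+1}}\sup_x|\nu|(I_x),
$$
where $I_x=[x-(p+1)/K,\,x+(p+1)/K]$.
\end{lemma}

\begin{proof}
Let $L_0,\dots,L_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. For $|u|\le1/2$ put
$$
\varphi_u(t)=\frac1{p!}\Bigl\{(t-u)_+^p-\sum_{k=0}^pL_k(u)(t-k)_+^p\Bigr\}.
$$
Since $(t-u)^p$ is a polynomial of degree $p$ in $u$, the function $\varphi_u$ vanishes outside $[-1/2,p+1/2]$. If $p\ge1$, it is Lipschitz in $u$ and $\varphi_0=0$, so $|\varphi_u|\le C|u|$. If $p=0$, then $|\varphi_u|$ is the indicator of an interval of length $|u|$. When $k$ is the integer nearest to $Kt$,
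\begin{equation}\label{local}
(x-t)_+^p/p!\equiv K^{-p}\varphi_{Kt-k}(Kx-k)\pmod{\mathcal S_K}.
\end{equation}
At $t=\xi_j$, the right side has squared norm at most $C\{K^{-2p-1}d(K)^\theta+\delta_n\}$. Its integral with respect to $d\nu(t)$ is at most $CK^{-p}|\nu|(I_x)$ in absolute value. Finally,
$$
\int|\nu|(I_x)\,dP_n(x)=\int P_n(I_t)\,d|\nu|(t)\le C\|\mu\|/K .
$$
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lower}
If $r$ is piecewise smooth with breaks of order $p$, then $D_n(K)+\delta_n\ge cA(K)$.
\end{lemma}

\begin{proof}
For fixed $K$ with $A(K)>0$ we have $r\notin\mathcal S_K$, so $D_n(K)$ has a positive limit. We may therefore assume that $K$ is large.

Let $k$ be the integer nearest to $K\xi_j$, and put $u=K\xi_j-k$ and $t=Kx-k$. The two cells with $-1\le t<1$ contain no other break point. On them, for any $s\in\mathcal S_K$,
$$
r-s=\frac{a_j}{p!K^p}\{(t-u)_+^p-P(t)-b\,t_+^p\}+O(\chi K^{-p-1}),
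$$
where $P$ is a polynomial of degree at most $p$ and $b$ is a number.

Let $p\ge1$. The expression in braces is a polynomial on each of $(-1,-1/2)$ and $(1/2,1)$. The two polynomials differ by $(t-u)^p-bt^p$, in which $t^{p-1}$ has coefficient $-pu$. So one of them has supremum at least $c|u|$ on its interval, and (\ref{poly}) applies.

Let $p=0$. The point $\xi_j$ splits its cell into two parts of length at least $|u|/K$. On one of them the expression in braces is at least $1/2$ in absolute value. That part has $P_n$-measure at least $c(|u|/K-\delta_n)$.

In both cases, maximizing over $j$ gives
$$
D_n(K)\ge cK^{-2p-1}d(K)^\theta-C\chi K^{-2p-3}-C\delta_n .
$$
If $\chi=1$, take a closed interval without break points on which $v$ is continuous and nonzero. On each cell inside it, $r$ is within $o(K^{-p-1})$ of a polynomial of degree $p+1$ whose leading coefficient is bounded away from zero. By (\ref{poly}), each such cell contributes at least $cK^{-2p-3}$. Hence $D_n(K)\ge c\chi K^{-2p-2}$. The two bounds together prove the lemma.
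\end{proof}

The next lemma shows that the penalty cannot replace a good choice of $K$.

\begin{lemma}\label{pen}
Put $\tau=\lambda K/n$.
\begin{enumerate}
\item[(a)] $\tr S^2\asymp1+K(1+\tau)^{-1/(2m)}$, and $S^2-(1+C\tau)^{-2}S_{K,0}$ is nonnegative definite.
\end{enumerate}
If $r$ is piecewise smooth with breaks of order $p$, there is $h_0>0$ for which the following hold.
\begin{enumerate}
\item[(b)] If $\tau>0$ and $h=\lceil\tau^{1/(2m)}\rceil/K\le h_0$, then $\|(I-S)r\|_n\ge c\min(1,\tau)h^{p+1/2}$.
\item[(c)] If $\tau>1$ and $K\ge1/h_0$, then $R_n(K,\lambda)\ge ce_n$.
\item[(d)] If $\gamma=0$, $K_n\to\infty$ and $R_n(K_n,\lambda_n)=o(e_n)$, then $R_n(K_n,\lambda_n)\ge\{1-o(1)\}R_n(K_n,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s_i\le4^m$ be the ordered eigenvalues of $Q_m$. By (\ref{gram}) and the minimax principle, the eigenvalues of $S$ on $\mathcal S_K$ lie between $(1+C\tau s_i)^{-1}$ and $(1+c\tau s_i)^{-1}$. This gives the second claim. The first is trivial if $K+p\le m$. Otherwise the $m$th difference matrix is obtained by deleting $m$ rows from its circulant version. So $Q_m$ is a matrix with eigenvalues $\{2\sin(\pi j/(K+p))\}^{2m}$, $0\le j<K+p$, minus a nonnegative definite matrix of rank at most $m$. Interlacing and summation over $j$ give the first claim.

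(b) Let $s=\sum b_kB_k$ with $b=(Z'Z+\lambda Q_m)^{-1}Z'r$, and put $\beta=\|r-s\|_n$. The normal equations read $\lambda Q_mb=Z'(r-s)$. By (\ref{gram}),
$$
|Q_mb|\le CK^{1/2}\beta/\tau .
$$
Let $\Delta_h$ be the forward difference with step $h$. Each $2m$th difference of $b$ is, up to sign, an entry of $Q_mb$. These differences are the $B$-spline coefficients of $\Delta_{1/K}^{2m}s$. So this function has $L^2$ norm at most $C\beta/\tau$ on $[0,1-2m/K)$.

Put $M=\max(2m,p+1)$ and $I=[\xi_1-Mh,\xi_1-(M-1)h)$. As $Kh$ is an integer, $\Delta_h^Ms$ is a combination of translates of $\Delta^{2m}_{1/K}s$. Its coefficients have absolute sum at most $2^M(Kh)^{2m}\le C\max(1,\tau)$. Therefore
\begin{equation}\label{ds}
\|\Delta_h^Ms\|_{L^2(I)}\le C\beta/\min(1,\tau).
\end{equation}

Let $U$ be the union of the cells meeting $[\xi_1-Mh,\xi_1+h]$. For small $h_0$, it lies in $(0,1)$ and contains no other break point. On $U$ we have $r=\tilde r+O(h^{p+1})$, where $\tilde r$ is $a_1(x-\xi_1)^p_+/p!$ plus a polynomial of degree at most $p$. On $I$ we have $\Delta_h^M\tilde r(x)=a_1(x+Mh-\xi_1)^p/p!$, so
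\begin{equation}\label{dr}
\|\Delta_h^M\tilde r\|_{L^2(I)}\ge ch^{p+1/2}.
\end{equation}

The function $\tilde r-s$ is a polynomial on each cell of $U$, except that the cell containing $\xi_1$ has two pieces. Formula (\ref{poly}) applies to all these intervals, except possibly the shorter piece when its length is below $C_0\delta_n$. The polynomial on that piece differs by $O(K^{-p})$ from the one on the longer piece. Hence
$$
\|\tilde r-s\|^2_{L^2(U)}\le C\int_U(\tilde r-s)^2dP_n+C\delta_nK^{-2p}
\le C\beta^2+Ch^{2p+1}\Bigl(h^2+\frac1{\log n}\Bigr).
$$
Also $\|\Delta_h^M(\tilde r-s)\|_{L^2(I)}\le2^M\|\tilde r-s\|_{L^2(U)}$. Comparing with (\ref{ds}) and (\ref{dr}) proves (b), for small $h_0$ and large $n$.

(c) If $h\le h_0$, then (a), (b) and (\ref{bv}) give $R_n\ge c\{h^{2p+1}+(nh)^{-1}\}\ge ce_n$. If $h>h_0$, decrease $\tau$ to $\lfloor h_0K\rfloor^{2m}$. The bias does not increase, and by (b) it is still bounded away from zero.

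(d) By (c), $\tau\le1$ eventually. Then $K_n\le CnR_n$ by (a). By (b),
$$
\tau^2\le CR_nK_n^{2p+1}\le C(R_n/e_n)^{2p+2}\to0 .
$$
By (a), the variance is at least $1-o(1)$ times its value at $\lambda=0$. The bias is at least its value at $\lambda=0$.
\end{proof}

The proofs of Lemma \ref{pen}, and of Lemma \ref{lower} for large $K$, use only that the break points stay apart from each other and from $0$ and $1$. Their constants are therefore locally uniform in $\xi$.

\begin{proof}[Proof of Proposition \ref{red}]
The upper bound follows from (\ref{bv}) and Lemma \ref{upper}, since $|\nu|(I_x)\le C\chi/K$. Its constant does not depend on $\xi$.

If $\tau\le1$ or $K<1/h_0$, then $\tr S^2\ge cK$, and Lemma \ref{lower} gives the lower bound. Otherwise Lemma \ref{pen}(c) gives it.

Taking $K=\lceil n^{1/(2p+2)}\rceil$ shows that $\rho_n\le Ce_n$. So the minimizer in $\rho_n$ is at most $Cn^{1/2}$, which is an allowed value of $K$. The last assertion follows.
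\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Both $R_n^*$ and $\rho_n$ are at least $c/n$. By Proposition \ref{red}, $\log R_n^*=\log\rho_n+O(\log\log n)$. It suffices to study $\rho_n$.

Let $w>\omega$, and apply Lemma \ref{kron} with $\eta=N^{-1/w}$. Suppose the second alternative held for infinitely many $N$. Since $0<\nd{z'\xi}\le C/N$, it would produce infinitely many distinct $z$, each with $0<\nd{z'\xi}\le C|z|^{-w}$. This contradicts $w>\omega$. So for all large $N$ some $K\in[N,3N]$ has $A(K)\le2N^{-\alpha(w)}$. Taking $N=\lceil n^{1/(\alpha(w)+1)}\rceil$ gives
\begin{equation}\label{up}
\rho_n\le Cn^{-\alpha(w)/(\alpha(w)+1)}.
\end{equation}
Letting $w\downarrow\omega$ proves the upper bound in (a). If $\omega=\infty$, use $\rho_n\le Ce_n$ instead.

For the lower bound let $0<w<\omega$ and $a=2p+1+\theta/w$. There are vectors $z$ for which $\eta=\nd{z'\xi}$ is positive and arbitrarily small, with $|z|\le\eta^{-1/w}$. If $K\le1/(2\eta)$, then
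$$
K\eta=\nd{Kz'\xi}\le\sum_j|z_j|\nd{K\xi_j}\le C\eta^{-1/w}d(K).
$$
Since $\theta\le2p+1$, it follows that
$$
A(K)\ge cK^{\theta-2p-1}\eta^{\theta+\theta/w}\ge c\eta^a .
$$
Take $n=\lceil\eta^{-a-1}\rceil$. If $K>1/(2\eta)$, then $K/n\ge c\eta^a$. Hence $\rho_n\ge cn^{-a/(a+1)}$ for infinitely many $n$.

In addition, for all $n$ we have $\rho_n\ge1/n$ and $\rho_n\ge c\chi n^{-(2p+2)/(2p+3)}$. These bounds cover $\omega=0$, and letting $w\uparrow\omega$ completes (a) in the other cases. Part (c) follows from the last bound, (\ref{up}) with $w=\theta$, and Proposition \ref{red}.

For (b), Dirichlet's theorem gives $\omega\ge J$ when $1,\xi_1,\dots,\xi_J$ are rationally independent. For uniform $\xi$ and $z\ne0$, we have $P(\nd{z'\xi}\le t)\le2t$ and $P(d(K)\le t)\le(2t)^J$. By the Borel--Cantelli lemma, almost every $\xi$ has $\omega\le J$ and, for each $\epsilon>0$,
\begin{equation}\label{bc}
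d(K)\ge c(\xi,\epsilon)K^{-1/J-\epsilon}\qquad\text{for all }K .
\end{equation}
Thus $A(K)\ge cK^{-\alpha(J)-2\epsilon}$, which gives the matching lower bound for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Put $N=n^{1/(\alpha+1)}$, so that $N/n=N^{-\alpha}$.

(a) For $T\ge1$, apply Lemma \ref{kron} with $\lceil TN\rceil$ in place of $N$ and $\eta=T^{1/\theta}N^{-1/J}$. The first alternative gives $\rho_n\le CTN^{-\alpha}$. A union bound over $z\ne0$ shows that the second has probability at most
$$
C\eta^{-J}/(TN)=CT^{-1-J/\theta}.
$$
This is integrable in $T$, so $E_\xi\rho_n\le CN^{-\alpha}$. Since $R_n^*\le C(\rho_n+\delta_n)$ uniformly in $\xi$, the first claim follows.

The second is a standard covariance argument; compare Donoho et al.\ (1990). By Assumption 3 we may take $\gamma=0$ and $g=0$. Condition on $\xi_2,\dots,\xi_J$. Let $\Sigma$ be the covariance matrix of $n^{-1/2}(r(x_i))_i$, with eigenvalues $l_i$. An affine estimator with matrix $H$ has average risk at least
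$$
\tr\{(I-H)\Sigma(I-H)'\}+cn^{-1}\tr HH'\ge c\sum_i\min(l_i,1/n).
$$
Split $[0,1)$ into $M=\lceil n^{1/(2p+2)}\rceil$ equal intervals $I_k$ with midpoints $t_k$. On $I_k$, regress $(x-t_k)_+^p$ on the polynomials of degree at most $p$, with respect to $P_n$. By (\ref{poly}) on the two halves, the residual has norm at least $cM^{-p-1/2}$. Let $\psi_k$ be the normalized residual, extended by zero.

The variable $((\cdot-\xi_1)_+^p,\psi_k)_n$ vanishes when $\xi_1$ is outside the closure of $I_k$. It is at least $cM^{-p-1/2}$ when $M|\xi_1-t_k|$ is below a small constant. The second moment matrix of these $M$ variables is thus diagonal, with entries at least $cM^{-2p-2}\ge c/n$. Centering changes it by rank one. So $\Sigma$ has $M-1$ eigenvalues at least $c/n$, and the average risk is at least $c(M-1)/n\ge ce_n$.

(b) Here $\alpha=2p+1+2/J<2p+2$. Consider the lattice
$$
\Lambda_N(\xi)=\{(K/N,\ N^{1/J}(K\xi-k)):K\in\mathbb Z,\ k\in\mathbb Z^J\}.
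$$
The equidistribution theorem for expanding horospheres states that $(\xi,\Lambda_N(\xi))$ converges in law to $(\xi,\Lambda)$, with $\Lambda$ as in the theorem; see Marklof and Str\"ombergsson (2010, Section 5). By Skorokhod's representation, it is enough to prove convergence of $N^\alpha R_n^*$ along deterministic sequences with $\xi^{(n)}\to\xi$ and $\Lambda_N(\xi^{(n)})\to\Lambda$. We may assume that the coordinates of $\xi$ are distinct and irrational.

Suppose that points of $\Lambda_N(\xi^{(n)})$, indexed by $(K,k)$, converge to $(t,u)$ with $t>0$. We claim that
\begin{equation}\label{exact}
N^\alpha R_n(K,0)\to\sigma^2t+c_pt^{-2p-1}\sum_jq(\xi_j)a_j^2u_j^2 .
\end{equation}
The variance is $\sigma^2(K+p)/n$, which gives the first term. By (\ref{local}), with $\epsilon_j=K\xi_j^{(n)}-k_j$,
$$
r\equiv K^{-p}\sum_ja_j\varphi_{\epsilon_j}(Kx-k_j)+O(K^{-p-1})\pmod{\mathcal S_K}.
$$
The remainder has squared norm $o(N^{-\alpha})$. Let $\dot\varphi$ be the derivative of $\varphi_u$ in $u$ at zero. It has compact support, and it equals $-t_+^{p-1}/(p-1)!$ plus a spline with integer knots. The functions $N^{1/J}\varphi_{\epsilon_j}$ converge to $u_j\dot\varphi$ boundedly, and uniformly away from zero. The image of $KP_n$ under $x\mapsto Kx-k_j$ converges vaguely to $q(\xi_j)$ times Lebesgue measure.

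Restricting the norm to the $J$ windows $|Kx-k_j|\le T$, with $T$ an integer, therefore gives
$$
\liminf K^{2p+1}N^{2/J}D_n(K)\ge\sum_jq(\xi_j)a_j^2u_j^2\ \min_s\int_{-T}^T(\dot\varphi-s)^2 .
$$
Splines on a window form a finite-dimensional space. A diagonal argument shows that the minimum increases to $c_p$ as $T\to\infty$, and that $c_p$ is attained. The minimizing spline lies in $L^2(\mathbb R)$, so it is an $L^2$ limit of finite combinations of $B$-splines. Using these near each break point gives the matching upper limit. This proves (\ref{exact}).

Every point of $\Lambda$ is a limit of points of $\Lambda_N(\xi^{(n)})$. So $\limsup N^\alpha R_n^*$ is at most the stated minimum.

Conversely, take $(K_n,\lambda_n)$ with risk $\{1+o(1)\}R_n^*=O(N^{-\alpha})=o(e_n)$. Since $\xi_1$ is irrational, $K_n\to\infty$. By Lemma \ref{pen}(d) we may take $\lambda_n=0$. Let $(t_n,u_n)$ be the lattice point given by $K_n$ and the integers nearest to $K_n\xi_j^{(n)}$. The variance and Lemma \ref{lower} give
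$$
t_n\le C,\qquad|u_n|^2\le Ct_n^{2p+1}.
$$
Nonzero points of a convergent sequence of lattices stay away from the origin. Hence every subsequence of $(t_n,u_n)$ has a limit point $(t,u)\in\Lambda$ with $t>0$. Now (\ref{exact}) gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Fix $\epsilon\in(0,1)$. Choose finitely many atoms of $\mu$ so that all the others have size below $\epsilon$. Then $\sup_x|\nu|(I_x)\le2\epsilon$ for large $K$. With $\eta=\epsilon$ fixed, the second alternative of Lemma \ref{kron} involves finitely many $z$, so it fails for large $N$. Take $N=\lceil(\epsilon n)^{1/(2p+2)}\rceil$. By Lemma \ref{upper},
$$
R_n^*\le C(N/n+\epsilon N^{-2p-1}+\delta_n)\le C\epsilon^{1/(2p+2)}e_n
$$
for large $n$, with $C$ independent of $\epsilon$. Thus $R_n^*=o(e_n)$.

Let $w_j(x)$ be the local polynomial weights. By passing to subsequences, it suffices to treat two ranges of $h=h_n$.

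First let $h\le n^{-4/5}$. A positive definite matrix $G$ satisfies $(G^{-1})_{11}\ge1/G_{11}$. Hence
$$
w_i(x_i)\ge W(0)\Big/\sum_jW\{(x_j-x_i)/h\}\ge cn^{-1/5}.
$$
The variance is then at least $cn^{-2/5}\ge ce_n$.

Next let $n^{-4/5}<h\to0$. Then $h/\delta_n\to\infty$, and by Assumption 1 the sums defining the fit converge to integrals. Uniformly in $j$ and on compact subsets of $(0,1)$,
$$
w_j(x)=\frac{W^*(t_j)+o(1)(1+|t_j|)^\ell W(t_j)}{nhq(x)},\qquad t_j=\frac{x_j-x}h .
$$
Here the equivalent kernel $W^*$ is $W$ times an even polynomial, and it has integral one. So the variance is at least $c/(nh)$.

Let $\mu$ have an atom $a$ at $\xi_1$, and put $\phi(t)=t_+^p/p!$. The smoother reproduces the polynomial $\pi_0(x)+\int_{(0,\xi_1)}(x-t)^p\,d\mu(t)/p!$, so we may subtract it from $r$. What remains differs from $a\phi(x-\xi_1)$ by at most
$$
|x-\xi_1|^p\ |\mu|\{t:0<|t-\xi_1|\le|x-\xi_1|\}.
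$$
The last factor is bounded and tends to zero as $x\to\xi_1$. The bias at $\xi_1+ht$ is therefore $ah^p\{(W^**\phi)(t)-\phi(t)+o(1)\}$, uniformly for $|t|\le1$. The convolution is $C^p$ and $\phi$ is not. So their difference is bounded away from zero on some subinterval of $[-1,1]$. Hence $R_n^{[\ell]}(h)\ge c\{h^{2p+1}+(nh)^{-1}\}\ge ce_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{slle}]
If $r$ has a jump or a corner, apply Theorem \ref{kernel}. Otherwise $r\in C^1$, and $r''$ is bounded, and continuous and nonzero on some interval. For $\ell=1$ we have $W^*=W/\int W$. For $h>n^{-4/5}$, the bias inside that interval is $\frac12h^2r''(x)\int t^2W^*+o(h^2)$. Together with the variance bounds above, this gives $R_n^{[1]}(h_n)\ge cn^{-4/5}$.

For the spline take $K=\lceil n^{1/3}\rceil$, $h=Tn^{-1/5}$ and $\tau=(Kh)^4$, with $T$ fixed. By Lemma \ref{pen}(a), the variance is at most $Cn^{-4/5}/T$. Write $r=r_1+r_2$, where $r_1''$ is smooth with compact support in $(0,1)$ and $\|r_2''\|_{L^2}\le\epsilon$. Let $b_i$ be the vector of values of $r_i$ at the knots. Then $\|r-Zb_1-Zb_2\|_n=O(K^{-2})=o(h^2)$.

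The minimizing property of the penalized fit gives
$$
\|(I-S)Zb_2\|_n^2\le(\lambda/n)\,b_2'Q_2b_2\le C\epsilon^2h^4 .
$$
The second differences of $b_1$ vanish near the ends, so $|Q_2b_1|^2=O(K^{-7})$. From $(I-S)Zb_1=\lambda Z(Z'Z+\lambda Q_2)^{-1}Q_2b_1$ and (\ref{gram}),
$$
\|(I-S)Zb_1\|_n^2\le C\tau^2K^{-1}|Q_2b_1|^2=O(h^8).
$$
As $\epsilon$ is arbitrary, the squared bias is $o(n^{-4/5})$. Letting $T\to\infty$ gives $R_n^*=o(n^{-4/5})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gcv}]
Let $\sigma^2$ be the error variance. For a candidate $S$ write $b=(I-S)r$, $t=n^{-1}\tr S$, $R=\|b\|_n^2+\sigma^2n^{-1}\tr S^2$ and $\bar R=R+\delta_n$. Consider the four variables
$$
(\varepsilon,b)_n,\quad(S\varepsilon,b)_n,\quad(\varepsilon,S\varepsilon)_n-\sigma^2t,\quad\|S\varepsilon\|_n^2-\sigma^2n^{-1}\tr S^2 .
$$
The Hanson--Wright inequality (Rudelson and Vershynin (2013)) states that $|\varepsilon'H\varepsilon-E\varepsilon'H\varepsilon|\le C(\|H\|_F\sqrt x+\|H\|x)$ with probability at least $1-2e^{-x}$. Combined with the sub-Gaussian bound for linear forms, it shows that all four variables are $O\{(R\log n/n)^{1/2}+\log n/n\}=o(\bar R)$, outside an event of probability $O(n^{-5})$.

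For each $p$ and $K$, choose $O(n^3)$ values of $\lambda$ so that consecutive traces differ by at most $n^{-2}$. The matrices are ordered, so every $S$ is within $n^{-2}$ of a chosen one in operator norm. A union bound shows that the four variables are $o_P(\bar R)$ uniformly in $S$. The remainders below are uniform in the same sense.

Put $\Delta=\hat g-g$, so that $\|\Delta\|_n^2=o_P(\delta_n)$. The error of the fit is $-b+S\varepsilon+(I-S)\Delta$. Its loss is therefore $R+o_P(\bar R)$, and
$$
\|(I-S)(y-\hat g)\|_n^2=V-2\sigma^2t+R+o_P(\bar R).
$$
Here $V=\|\varepsilon\|_n^2-2(\varepsilon,\Delta)_n=\sigma^2+O_P(n^{-1/2})$ does not depend on $S$. Also $t^2\le(K+p)n^{-2}\tr S^2=o(R)$ and $tn^{-1/2}\le t^2+1/n=o(\bar R)$. Multiplying by $(1-t)^{-2}=1+2t+O(t^2)$ gives
$$
{\rm GCV}(S)=V+R+o_P(\bar R).
$$
So the minimizer satisfies $\bar R(\hat S)=\{1+o_P(1)\}\inf_S\bar R(S)$, and the result follows.
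\end{proof}

\begin{proof}[Proof of Corollary \ref{thin}]
For uniform $\xi_1$ and $\epsilon<1/2$, the event $\nd{K_n\xi_1}\ge\epsilon$ has probability $1-2\epsilon$. It therefore occurs infinitely often with at least that probability. Hence $\limsup d(K_n)>0$ almost surely. Next, $\sum_{K\in\mathcal K}K^{-\epsilon}<\infty$ for every $\epsilon>0$. By the Borel--Cantelli lemma, almost surely $d(K)\ge c(\xi,\epsilon)K^{-\epsilon}$ on $\mathcal K$. Both claims now follow from the lower bound in Proposition \ref{red}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{guide}]
The functions $f$ and $f-g$ have the same breaks. Denote their risks by $R_n$ and $\tilde R_n$, in either order. Take $(K_n,\lambda_n)$ asymptotically optimal for $R_n$. For irrational $\xi_1$ we have $K_n\to\infty$. By Theorem \ref{kernel} and Lemma \ref{pen}(d), $R_n(K_n,0)=\{1+o(1)\}R_n^*$.

The two variances are equal. So the square roots of $R_n(K_n,0)$ and $\tilde R_n(K_n,0)$ differ by at most the distance from $g$ to $\mathcal S_{K_n}$, which is $O(K_n^{-p-1})$. Since $J>\theta$, (\ref{bc}), Lemma \ref{lower} and Theorem \ref{rate}(b) give
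$$
K_n^{-2p-2}=o\{A(K_n)\}=o(R_n^*+\delta_n)=o(R_n^*).
$$
Thus $\tilde R_n^*\le\{1+o(1)\}R_n^*$. Exchanging the two risks finishes the proof.
\end{proof}

\bigskip
\noindent{\bf References}
\medskip

{\parindent=0pt\parskip=2pt

Agarwal, G.G. and Studden, W.J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. {\it Ann. Statist.} {\bf 8}, 1307--1325.

Bay, Y.Y. and Yearick, K.A. (2026). Solve for the hyperparameter, skip the search: Kolmogorov-optimal scaling laws for spline regression. arXiv:2606.23575.

Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.

Cline, D.B.H. and Hart, J.D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives. {\it Statistics} {\bf 22}, 69--84.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. {\it Ann. Statist.} {\bf 18}, 1416--1437.

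Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.

Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. {\it Ann. Statist.} {\bf 37}, 4153--4183.

Glad, I.K. (1998). Parametrically guided non-parametric regression. {\it Scand. J. Statist.} {\bf 25}, 649--668.

H{\aa}stad, J. (1988). Dual vectors and lower bounds for the nearest lattice point problem. {\it Combinatorica} {\bf 8}, 75--81.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.

Huang, J.Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. {\it Ann. Statist.} {\bf 49}, 3383--3407.

Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. {\it Ann. Statist.} {\bf 32}, 1781--1804.

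Lee, Y.K., Mammen, E., Nielsen, J.P. and Park, B.U. (2020). Nonparametric regression with parametric help. {\it Electron. J. Statist.} {\bf 14}, 3845--3868.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. {\it Ann. Statist.} {\bf 14}, 1101--1112.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. {\it Ann. Statist.} {\bf 15}, 958--975.

Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika} {\bf 95}, 415--436.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. {\it Ann. Statist.} {\bf 25}, 387--413.

Marklof, J. and Str\"ombergsson, A. (2010). The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. {\it Ann. of Math.} {\bf 172}, 1949--2033.

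Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. {\it Ann. Statist.} {\bf 11}, 141--156.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no.\ 82.

Ruppert, D. (2002). Selecting the number of knots for penalized splines. {\it J. Comput. Graph. Statist.} {\bf 11}, 735--757.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. {\it Biometrika} {\bf 103}, 121--131.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. {\it Ann. Inst. Statist. Math.} {\bf 37}, 461--472.

Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. {\it Electron. J. Statist.} {\bf 5}, 1--17.

Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.} {\bf 13}, 747--794.

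Yoshida, T. and Naito, K. (2012). Semiparametric penalized spline regression. arXiv:1202.3483.

}

\end{document}
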